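# A Short Proof that the Interval Step Control Does Not Jump Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearfott's step control accepts a continuation step when the solution set of a linear interval system lies in a given box. Suppose the data are continuously differentiable and the box contains the coordinates of the current point. We give a short, self-contained proof that then (i) each corrector equation along the step has exactly one solution in the box; (ii) these solutions form a path issuing from the current point; and (iii) the Jacobian matrix has full rank along that path. The proof uses no fixed point theorem, implicit function theorem, or existence theorem of interval analysis. We also show that the test does not force the undamped Newton corrector to converge, contrary to the original assertion, but that a sufficiently damped corrector does converge.

## 1. MOTIVATION AND INTRODUCTION

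The reader will need only advanced calculus. Background on continuation methods may be found in [3], and on interval methods in [10].

Let $H:\mathbf R^{n+1}\to\mathbf R^n$, and let $Y$ be a known point of

$$\mathbf Z=\{Z\in\mathbf R^{n+1}\mid H(Z)=0\}.$$

A predictor-corrector method steps away from $Y$, then returns to $\mathbf Z$ within an $n$-dimensional corrector manifold. After too long a step, it may return to the wrong arc. Kearfott [7] proposed an interval test which rules this out; see also [8]. His main theorem, [7, Theorem 2.6], says that the corrected point of an accepted step lies on the same arc as $Y$, with no singular point between them.

The proof in [7] obtains the corrected points from [7, Theorem 2.3], which rests on an existence theorem of Neumaier [9]. It then uses the implicit function theorem to divide the zero set into finitely many arcs and circles. Short steps are treated geometrically, and a jump in a longer step is shown to produce infinitely many arcs.

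The shortest route we know through the literature is to establish nonsingularity of the interval Jacobian matrix [6], to apply Brouwer's theorem to a Newton-like map formed from an integral mean of Jacobian matrices [2], and to verify that the resulting zero varies continuously. Its difficulty resides in Brouwer's theorem, whose removal from interval existence proofs was already a concern in [1]. Recent certified path trackers [4], [5] use the Krawczyk test, for which Banach's theorem suffices [5, Theorem 2.1]. That test supplies a contraction, which is not among the hypotheses in [7].

Here, we minimize a residual over the box. An interior minimum must be zero, while the test keeps the residual away from zero on the boundary. A minimum value which starts at zero and varies continuously must therefore remain zero.

Several ingredients are borrowed. The observation about interior minima comes from a textbook proof of the inverse function theorem [11, Theorem 2-11]. The conclusion of Step 1 below is known from Jansson [6]. Proving existence by deforming the equation is also classical; compare [3] and [10, Chapter 5]. Our contribution is to combine minimization with the rescaling (2.5), which reduces the existence argument to one identity and needs no interiority hypothesis.

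In Section 2, we state and prove the theorem. In Section 3, on which that proof does not depend, we examine the corrector iteration. In Section 4, we summarize.

## 2. THE TEST AND THE PATH IT CERTIFIES

Uppercase letters denote vectors and matrices, and boldface denotes interval quantities and sets. Intervals are closed and bounded. Unmarked norms are Euclidean.

As in [7], let $X\mapsto r(Y,t,X)$, $X\in\mathbf R^n$, parametrize the corrector manifold for step length $t$, and put

$$F_t(X)=H(r(Y,t,X)).$$

For a proposed step $\delta>0$ and a radius $\rho>0$, set

$$\mathbf d=[0,\delta],\qquad \mathbf X=\{X\in\mathbf R^n\mid \|X\|_\infty\le\rho\}.$$

(In [7], $\rho=\delta q(\delta)$ for a chosen function $q$.) Fix any $\check X\in\mathbf X$. Interval evaluation provides an interval matrix $\mathbf A$ and an interval vector $\mathbf V$ with

$$F_t'(X)\in\mathbf A,\qquad F_t(\check X)\in\mathbf V\qquad(t\in\mathbf d,\ X\in\mathbf X).$$

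The step is accepted when a computed enclosure of

$$\Sigma=\{X\in\mathbf R^n\mid A(X-\check X)=-V\text{ for some }A\in\mathbf A,\ V\in\mathbf V\}$$

lies in $\mathbf X$. We use only the consequence

$$\Sigma\subseteq\mathbf X. \tag{2.1}$$

Both $\Sigma$ and $\check X$ may touch the boundary of $\mathbf X$.

**ASSUMPTION A.** *The maps $H$ and $r$ are continuously differentiable.*

**ASSUMPTION B.** *We have $H(Y)=0$, and $Y=r(Y,0,P)$ for some $P\in\mathbf X$.*

The hypotheses of [7, Theorem 2.6] imply both. Assumption A is contained in [7, Assumption 2.4]. For Assumption B, apply [7, Assumption 2.1] along the predictor direction with $\epsilon=1/k$. Since the boxes for shorter steps lie in $\mathbf X$ by [7, (2.5)], this gives $t_k\to0$ and $P_k\in\mathbf X$ with $\|r(Y,t_k,P_k)-Y\|\le 1/k$. Any accumulation point of the $P_k$ serves as $P$. For the usual hyperplane corrector, simply $P=0$.

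**THEOREM 2.1.** *Suppose Assumptions A and B and the inclusion (2.1) hold. Then:*

*(i) Every $A\in\mathbf A$ is nonsingular.*

*(ii) For each $t\in\mathbf d$, the function $F_t$ has exactly one zero $X_t$ in $\mathbf X$.*

*(iii) The path $Z(t)=r(Y,t,X_t)$ in $\mathbf Z$ is continuous, $Z(0)=Y$, and $H'(Z(t))$ has rank $n$ for every $t\in\mathbf d$.*

Thus each corrected point is joined to $Y$ through regular points of $\mathbf Z$, and by (ii) the tested region $r(Y,\mathbf d,\mathbf X)$ contains no other points of $\mathbf Z$. If $r$ is one-to-one, as assumed in [7], the path is a simple arc. This is the conclusion of [7, Theorem 2.6], together with the existence and uniqueness in [7, Theorem 2.3].

**PROOF OF THEOREM 2.1:** The rows of an interval matrix vary independently. Hence, for $t\in\mathbf d$ and $X,X'\in\mathbf X$, the mean value theorem applied to each component gives

$$F_t(X)-F_t(X')=A(X-X')\quad\text{for some }A\in\mathbf A. \tag{2.2}$$

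*Step 1: Nonsingularity.* Let $N$ be the set of $A\in\mathbf A$ for which $A(X-\check X)=-F_0(\check X)$ has a solution $X$. It is nonempty by (2.2), since $F_0(P)=0$. By (2.1), all such solutions lie in the compact set $\mathbf X$, so $N$ is closed. A solvable singular system would have a whole line of solutions. Therefore $N$ consists exactly of the nonsingular members of $\mathbf A$, and is also open in $\mathbf A$. Since $\mathbf A$ is convex, $N=\mathbf A$, which proves (i). By compactness, there is a $\sigma>0$ with

$$\|AU\|\ge\sigma\|U\|\qquad(A\in\mathbf A,\ U\in\mathbf R^n). \tag{2.3}$$

*Step 2: Existence.* Fix $t$ and write $F=F_t$. By (2.1),

$$S_A:=\check X-A^{-1}F(\check X)\in\mathbf X\qquad(A\in\mathbf A). \tag{2.4}$$

For $0\le\lambda\le1$, define

$$R_\lambda(X)=F(X)-F(\lambda\check X)+\lambda F(\check X),\qquad \mu(\lambda)=\min_{X\in\mathbf X}\|R_\lambda(X)\|. \tag{2.5}$$

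The function $\mu$ is continuous, being the distance from a continuously moving point to the fixed set $F(\mathbf X)$. Also, $\mu(0)=0$, since $R_0(0)=0$. By (2.2), each $X\in\mathbf X$ satisfies

$$R_\lambda(X)=A(X-\lambda S_A)\quad\text{for some }A\in\mathbf A. \tag{2.6}$$

Let $X$ attain the minimum in (2.5).

- If $X$ is interior, the gradient $2F'(X)^TR_\lambda(X)$ of $\|R_\lambda\|^2$ vanishes. Then $\mu(\lambda)=0$ by (i).
- If $X$ is on the boundary, then $\|X\|_\infty=\rho$, while $\|\lambda S_A\|_\infty\le\lambda\rho$. Then $\mu(\lambda)\ge\sigma\rho(1-\lambda)$ by (2.3) and (2.6).

On $[0,1)$, the continuous function $\mu(\lambda)/(1-\lambda)$ thus starts at $0$ and takes no value in $(0,\sigma\rho)$. It must vanish identically, so $\mu(1)=0$ by continuity. Since $R_1=F$, there is a zero $X_t\in\mathbf X$.

*Step 3: The path.* From (2.2) and (2.3),

$$\sigma\|X-X_t\|\le\|F_t(X)\|\qquad(X\in\mathbf X). \tag{2.7}$$

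This gives uniqueness, so $X_0=P$ and $Z(0)=Y$. It also gives continuity, because

$$\sigma\|X_s-X_t\|\le\|F_t(X_s)\|\to\|F_s(X_s)\|=0\quad\text{as }t\to s.$$

Finally, the product $F_t'(X_t)=H'(Z(t))\,\frac{\partial r}{\partial X}(Y,t,X_t)$ is nonsingular by (i), so $H'(Z(t))$ has rank $n$. ∎

Two observations help to interpret the proof. First, Assumption B enters (i) and (ii) only by supplying one solvable linear system. These two parts therefore remain true if it is replaced by $\Sigma\ne\emptyset$: in Step 1, use the right-hand side of any solvable system.

Second, for $\check X=0$, the function $R_\lambda$ is the familiar Newton homotopy $F(X)-(1-\lambda)F(0)$. For other $\check X$, the rescaling draws the expansion point and the points $S_A$ toward the center of the box together. This is why contact with the boundary needs no separate argument.

## 3. THE CORRECTOR ITERATION

In [7], $X_t$ is also called the point to which the corrector converges. By (2.7), any sequence in $\mathbf X$ whose residuals tend to zero does converge to $X_t$. Likewise, if the Newton iterates $X^k$ converge to a point of $\mathbf X$, that point is $X_t$, because

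$$F_t(X^k)=F_t'(X^k)(X^k-X^{k+1})\to0.$$

However, [7, Theorem 2.3] further asserts that Newton's method started at $\check X$ always converges. That clause is false for the classical iteration. We give an example in Section 3.1 and a corrected statement in Section 3.2.

### 3.1 An accepted step for which Newton's method cycles.

Take $n=1$, $Y=0$, $r(Y,t,x)=(x,t)$, and

$$H(y_1,y_2)=\varphi(y_1-y_2),\qquad \varphi(s)=s+\frac{2s}{1+s^2}.$$

Let $\delta=1$, $\rho=3$, and $\check X=0$. The derivative

$$\varphi'(s)=1+\frac{2(1-s^2)}{(1+s^2)^2}$$

has maximum $3$ at $s=0$ and minimum $3/4$ at $s^2=3$. Exact ranges, which are inclusion monotonic, give $\mathbf A=[3/4,3]$ and $\mathbf V=[-2,0]$. Thus $\Sigma=[0,8/3]$ lies in the interior of $\mathbf X=[-3,3]$, and the step is accepted.

At $t=1$ the zero is $x=1$. Since $\varphi(\pm1)=\pm2$ and $\varphi'(\pm1)=1$, the Newton iterates are $0,2,0,2,\dots$.

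### 3.2 Convergence with damping.

Shortening the Newton steps, a classical remedy, restores convergence under the same hypotheses.

**THEOREM 3.1.** *Assume the hypotheses of Theorem 2.1, and fix $t\in\mathbf d$. There is an $h_0>0$ such that, for $0<h\le h_0$, the iteration*

$$X^0=\check X,\qquad X^{k+1}=X^k-hF_t'(X^k)^{-1}F_t(X^k)$$

*is well defined and converges to $X_t$.*

**PROOF OF THEOREM 3.1:** Write $F=F_t$, $m=\|F(\check X)\|$, and $\kappa=2/\sigma$. Let $D$ be the compact convex set of points within distance $\epsilon$ of $\mathbf X$. For small $\epsilon>0$, the values of $F'$ on $D$ lie in a slight widening of $\mathbf A$ which satisfies (2.3) with $\sigma/2$. Hence, for $X,X'\in D$,

$$\|F'(X)^{-1}\|\le\kappa,\qquad \|X-X'\|\le\kappa\|F(X)-F(X')\|. \tag{3.1}$$

For $0\le\theta\le1$, Step 2 applies to $F-\theta F(\check X)$, since the points (2.4) become $\theta\check X+(1-\theta)S_A\in\mathbf X$. There is therefore a $Q_\theta\in\mathbf X$ with $F(Q_\theta)=\theta F(\check X)$.

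Choose $\gamma\in(0,1/2]$ with $\kappa\gamma m\le\epsilon/2$. By uniform continuity, choose $h_0\in(0,1]$ so that $\kappa h_0m\le\epsilon/2$, and so that $\|F'(X)-F'(X')\|\le\gamma/\kappa$ for points of $D$ at most $\kappa h_0m$ apart. We show by induction that

$$X^k\in D,\qquad \|F(X^k)\|\le(1-h/2)^km,\qquad \|F(X^k)-(1-h)^kF(\check X)\|\le\gamma m. \tag{3.2}$$

This is clear for $k=0$. If it holds for $k$, then (3.1) places $X^k$ within $\epsilon/2$ of $Q_{(1-h)^k}$. The next step has length at most $\kappa h\|F(X^k)\|\le\epsilon/2$, so it stays in $D$. Integrating $F'$ along that step gives

$$F(X^{k+1})=(1-h)F(X^k)+E,\qquad \|E\|\le\gamma h\|F(X^k)\|.$$

Both inequalities in (3.2) follow for $k+1$, since $1-h+\gamma h\le1-h/2$ and $(1-h)\gamma m+\gamma hm=\gamma m$. Finally, $\|X^k-X_t\|\le\kappa\|F(X^k)\|\to0$. ∎

## 4. SUMMARY AND CONCLUSIONS

The absence of path jumping follows from the mean value theorem, compactness, connectedness, and the vanishing of a gradient at an interior minimum.

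Compared with [7], the proof needs no imported existence theorem, no decomposition into arcs, and no distinction between short and long steps. It also dispenses with inclusion monotonicity, with the transversality condition [7, Assumption 2.5], and with the geometric conditions of [7, Assumption 2.1] beyond Assumption B.

Compared with the route through Brouwer's theorem, Step 2 is only a few lines longer than the reduction to that theorem, and it replaces both the reduction and the theorem itself.

We have not addressed the separate question of whether sufficiently short steps are accepted, which is the subject of [7, Theorem 2.7].
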